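\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Liquidation Games with Trading Constraints\\[2pt]
\large -- A Short Proof of Existence, Uniqueness and Convergence --}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Fu, Hager and Horst on deterministic $N$-player and mean-field liquidation games in which sellers may not buy and buyers may not sell. We assume a constant permanent impact factor, a continuous positive instantaneous impact factor, a bounded non-negative risk aversion, and initial positions with a finite first moment. One application of Banach's fixed-point theorem shows that each game has exactly one equilibrium. The sign and monotonicity properties of the aggregate trading rate, and the statements on market entry and exit, follow from Gr\"onwall's inequality. The $N$-player aggregate rates converge uniformly to the mean-field rate whenever the initial distributions converge in the Wasserstein distance $W_1$. The additional conditions of the original theorem on the risk aversion, on the size of the non-dominating side of the market, and on the existence of a density are not needed.
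\end{abstract}

\section{Introduction}

We revisit the deterministic liquidation games of Fu, Hager and Horst \cite{FHH}. Each player has to close a stock position by a common deadline, and may only trade in the direction that reduces this position. The players interact through the permanent price impact of their average trading rate.

The main theorem of \cite{FHH} provides, under a condition on the risk aversion, an equilibrium whose aggregate rate has a constant sign and is monotone after multiplication by the instantaneous impact factor. In this equilibrium the dominating side of the market never enters late and the other side never exits early. If the non-dominating side is small, then the equilibrium is unique among those with such an aggregate rate. If, moreover, the limiting initial distribution has a density, then the $N$-player equilibria converge to that of the mean-field game (MFG).

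We prove all of these assertions from the standing assumptions of \cite{FHH} alone, which include a constant permanent impact factor and integrable initial positions. Uniqueness holds among all equilibria. In particular, there are no equilibria whose aggregate rate changes sign infinitely often, a possibility that is left open in \cite[Remark 4.10]{FHH}.\footnote{Numbered references to \cite{FHH} are to the version in which the main result is Theorem 2.3 and has four parts. The arXiv version of January 2025 states a three-part form of it as Theorem 2.2.}

\subsection{Related models and methods}

\subsubsection{Liquidation games}

The underlying market impact model is due to Almgren and Chriss \cite{AC}. Without restrictions on the trading direction, finite-player games have been solved by Carlin et al.~\cite{CLV} and by Schied and Zhang \cite{SZ}, and an MFG by Cardaliaguet and Lehalle \cite{CL}. Stochastic games with a liquidation constraint are treated in \cite{ET,FGHP} under weak interaction conditions. Bonnans et al.~\cite{BGP} prove an abstract existence result for deterministic MFGs of controls with mixed and terminal constraints.

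The only earlier proof of the theorem that we know of is the one in \cite{FHH}, which builds on the drop-out model of \cite{FHH-drop}. It constructs candidate entry and exit times from a singular Riccati equation, verifies the resulting strategies, and derives a path-dependent integral equation with an endogenous terminal condition. That equation is reduced to a two-dimensional root-finding problem, which is solved by means of a comparison principle for Volterra equations. None of these steps is used below.

\subsubsection{Monotone games}

Monotonicity as a source of uniqueness goes back to Rosen \cite{Rosen} for finite-player games and to Lasry and Lions \cite{LL} for MFGs; see \cite{PO} for an account in terms of variational inequalities. Our fixed-point map is the projection iteration of Lions and Stampacchia \cite{LS}. It is a contraction because the permanent impact terms cancel when two strategy profiles are compared. Schied and Zhang \cite[Lemma 4.1]{SZ} use this cancellation to prove uniqueness in their finite-player game without trading constraints.

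\subsection{Solving the games}

We first prove that there is exactly one equilibrium, and only afterwards determine its shape. As in \cite{FHH-drop,FHH}, a parameter $\delta\in\{0,\frac1N\}$ allows us to treat both games at once.

The first step rests on the fact that two admissible strategies of one player differ by a round-trip, and that a round-trip incurs no cost from its own permanent impact. Entry and exit times play no role here.

In the second step we average the players' first-order conditions and argue backwards from the terminal time. This follows \cite[Lemmas 4.2 and 4.4]{FHH}, where it is done for the explicit candidate strategies. The new ingredient is Lemma~\ref{lem:idle}, which bounds the position of a player who is not trading by the favorable price movements that are still to come. The bound requires no prior knowledge of the sign of the aggregate rate, and it takes the place of the explicit entry and exit thresholds.

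Section~\ref{sec:model} states the model and the theorem. Section~\ref{sec:br} treats the single-player problem, Section~\ref{sec:eq} contains the equilibrium analysis, and Section~\ref{sec:concl} closes with some comments.

\section{Model and main result}\label{sec:model}

We fix a horizon $T>0$. All function spaces are over $[0,T]$, the $L^p$ norm is denoted by $\|\cdot\|_p$, and $y^\pm:=\max\{\pm y,0\}$.

\subsection{The trading games}

A strategy is a trading rate $\xi\in L^2$, with positive values standing for sales. The admissible strategies for an initial position $x\in\bR$ form the set
\[
    \cA_x:=x\,\cA_1,\qquad\text{where}\quad \cA_1:=\Big\{\xi\in L^2:\ \xi\ge0,\ \int_0^T\xi_t\,dt=1\Big\}.
\]
Thus a seller ($x>0$) only sells, a buyer ($x<0$) only buys, and a player without a position does not trade. For $\xi\in L^2$ we put $X^\xi_t:=\int_t^T\xi_s\,ds$. If $\xi\in\cA_x$, then $X^\xi$ is the portfolio process, and
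\begin{equation}\label{eq:mass}
    \|\xi\|_1=\|X^\xi\|_\infty=|x|.
\end{equation}
Given an instantaneous impact factor $\eta$, a permanent impact factor $\kappa$ and a risk aversion $\lambda$, the cost of trading against a rate $m\in L^1$ is
\[
    J(\xi;m):=\int_0^T\Big(\frac12\eta_t\xi_t^2+\kappa m_tX^\xi_t+\frac12\lambda_t(X^\xi_t)^2\Big)\,dt .
\]

In the \emph{$N$-player game} the initial positions are $x_1,\dots,x_N$, and $\nu$ denotes their empirical distribution. Player $i$ chooses $\xi^i\in\cA_{x_i}$ and pays $J(\xi^i;\mu)$, where the aggregate rate $\mu=\frac1N\sum_j\xi^j$ includes her own trades. An equilibrium is a profile in which no player can lower her cost by a unilateral deviation.

In the \emph{MFG} the initial positions are distributed according to a probability measure $\nu$ on $\bR$. An equilibrium consists of an aggregate rate $\mu\in L^1$ and, for each $x\in\bR$, a minimizer $\xi^x$ of $J(\cdot\,;\mu)$ over $\cA_x$, such that $\mu=\int\xi^x\,\nu(dx)$.

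\subsection{Assumptions and main result}

The following assumption is in force from now on.

\begin{ass}\label{ass}
The factor $\kappa>0$ is constant, and
\[
    \eta\in C([0,T];(0,\infty)),\qquad \lambda\in L^\infty([0,T];[0,\infty)),\qquad \int|x|\,\nu(dx)<\infty .
\]
\end{ass}

\begin{definition}
Let $\bar x:=\int x\,\nu(dx)$. The market is \emph{seller-dominated} if $\bar x>0$ and \emph{buyer-dominated} if $\bar x<0$. A seller or buyer \emph{enters late} if her trading rate vanishes on $[0,t]$ for some $t>0$. She \emph{exits early} if her position is zero at some time $t<T$.
\end{definition}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass} the following holds.
\begin{itemize}
    \item[(i)] The $N$-player game and the MFG each have an equilibrium with continuous strategies and a continuous aggregate rate $\mu$ such that:
    \begin{itemize}
        \item if $\bar x>0$, then $\mu>0$, the product $\eta\mu$ is non-increasing, no seller enters late, and no buyer exits early;
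        \item if $\bar x<0$, then $\mu<0$, the product $\eta\mu$ is non-decreasing, no buyer enters late, and no seller exits early.
    \end{itemize}
    \item[(ii)] Neither game has any other equilibrium.
    \item[(iii)] Let $\nu^N$ be initial distributions of $N$-player games such that $\nu^N\to\nu$ weakly and $\int|x|\,\nu^N(dx)\to\int|x|\,\nu(dx)$. Then their aggregate equilibrium rates $\mu^N$ converge uniformly on $[0,T]$ to the aggregate equilibrium rate of the MFG with initial distribution $\nu$.
    \item[(iv)] If $\bar x=0$, then $\mu\equiv0$ in both games.
\end{itemize}
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} contains \cite[Theorem 2.3]{FHH}. That result assumes in addition that $\eta\in C^1$ and that either $\lambda$ is small or $\lambda\eta$ is non-decreasing. Its parts (ii) and (iii) require the non-dominating side to have small mass, and its part (iii) requires $\nu$ to have a density.
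\end{remark}

\subsection{Characterization of equilibria}

Since $\xi=-\dot X^\xi$, every $\xi\in L^2$ satisfies
\begin{equation}\label{eq:key}
    \int_0^T\xi_tX^\xi_t\,dt=\frac12\Big(\int_0^T\xi_t\,dt\Big)^2 .
\end{equation}
The cost of player $i$ in the $N$-player game therefore equals $J\big(\xi^i;\frac1N\sum_{j\ne i}\xi^j\big)+\frac{\kappa}{2N}x_i^2$, and the last term does not depend on her strategy.

We label the players by the points $i$ of a probability space $I$, and write $\E$ for the average over $i$.
\begin{itemize}
    \item In the $N$-player game, $I=\{1,\dots,N\}$ carries the uniform distribution and $\delta:=\frac1N$.
    \item In the MFG, $I=\bR$ carries the distribution $\nu$, and $x_i:=i$ and $\delta:=0$.
\end{itemize}
In both games, a profile $(\xi^i)_{i\in I}$ with aggregate rate $\mu=\E[\xi^i]$ is an equilibrium if and only if
\begin{equation}\label{eq:equilibrium}
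    \xi^i\ \text{ minimizes }\ J(\cdot\,;\mu-\delta\xi^i)\ \text{ over }\cA_{x_i},\qquad i\in I .
\end{equation}

We have $\cA_{-x}=-\cA_x$ and $J(-\xi;-m)=J(\xi;m)$. Changing all signs thus exchanges buyers and sellers, and we refer to this as \emph{symmetry}. The letter $K$ stands for constants that depend only on $T,\eta,\lambda,\kappa$ and need not be the same at each occurrence.

\section{Conditional best responses}\label{sec:br}

In this section the rate $m\in L^1$ is given. We identify the best response as a projection and derive its first-order condition.

\subsection{Reduction to a projection}

Let $H$ be the space $L^2$ with the inner product
\[
    \langle\xi,\zeta\rangle:=\int_0^T\big(\eta_t\xi_t\zeta_t+\lambda_tX^\xi_tX^\zeta_t\big)\,dt .
\]
Its norm $\|\cdot\|$ is equivalent to $\|\cdot\|_2$. By the Riesz representation theorem, the formula
\[
    \langle Bm,\xi\rangle=\kappa\int_0^Tm_tX^\xi_t\,dt,\qquad \xi\in H,
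\]
defines a bounded linear operator $B:L^1\to H$. Let $P_x$ be the projection in $H$ onto the non-empty closed convex set $\cA_x$. It is $1$-Lipschitz, and
\begin{equation}\label{eq:scaling}
    P_0=0,\qquad P_x(y)=xP_1(y/x)\quad\text{for }x\neq0 .
\end{equation}
In particular, $(x,y)\mapsto P_x(y)$ is measurable, and it is continuous on $\{x\ne0\}$.

\begin{lemma}\label{lem:proj}
The unique minimizer of $J(\cdot\,;m)$ over $\cA_x$ is $R(x,m):=P_x(-Bm)$. It satisfies
\begin{equation}\label{eq:lip}
    \|R(x,m)-R(x,\tilde m)\|\le K\|m-\tilde m\|_1,\qquad x\in\bR,\quad m,\tilde m\in L^1 .
\end{equation}
Moreover, for every $\varepsilon>0$,
\begin{equation}\label{eq:damped}
    \xi=R(x,m)\quad\Longleftrightarrow\quad \xi=P_x\big((1-\varepsilon)\xi-\varepsilon Bm\big).
\end{equation}
\end{lemma}

\begin{proof}
We have $J(\xi;m)=\frac12\|\xi+Bm\|^2-\frac12\|Bm\|^2$, which gives the first claim and \eqref{eq:lip}. Recall that $\xi=P_x(y)$ if and only if $\xi\in\cA_x$ and $\langle\xi-y,\zeta-\xi\rangle\ge0$ for all $\zeta\in\cA_x$. Hence both sides of \eqref{eq:damped} say that $\xi\in\cA_x$ and
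\begin{equation}\label{eq:vi}
    \langle\xi+Bm,\zeta-\xi\rangle\ge0
\end{equation}
for all $\zeta\in\cA_x$.
\end{proof}

\subsection{The first-order condition}

\begin{lemma}\label{lem:foc}
Let $\xi=R(x,m)$. Then $\eta\xi$ has an absolutely continuous version, and
\[
    -(\eta\xi)'=(\lambda X^\xi+\kappa m)\,\one_{\{\xi\ne0\}}\qquad\text{a.e. on }[0,T].
\]
\end{lemma}

\begin{proof}
The case $x=0$ is trivial, so by symmetry we may assume that $x>0$. Let $g_t:=\int_0^t(\lambda_sX^\xi_s+\kappa m_s)\,ds$. By the intermediate value theorem there is $c\in\bR$ such that $\zeta:=(c-g)^+/\eta$ has integral $x$, that is, $\zeta\in\cA_x$. We insert $\zeta$ into \eqref{eq:vi}. Fubini's theorem and $\int_0^T(\zeta-\xi)\,dt=0$ turn this inequality into
\[
    0\le\int_0^T(\eta\xi+g-c)(\zeta-\xi)\,dt .
\]
Since $g-c=(g-c)^+-\eta\zeta$ and $(g-c)^+\zeta=0$, the right-hand side equals
\[
    -\int_0^T\eta(\zeta-\xi)^2\,dt-\int_0^T(g-c)^+\xi\,dt .
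\]
Both integrals are non-negative, so $\xi=\zeta$ and $\eta\xi=(c-g)^+$. The claim follows because $(f^+)'=f'\one_{\{f>0\}}$ a.e.\ for every absolutely continuous function $f$.
\end{proof}

\section{Equilibrium analysis}\label{sec:eq}

We solve the equilibrium condition \eqref{eq:equilibrium} in Section~\ref{sec:fp} and determine the sign of the aggregate rate in Section~\ref{sec:sign}. The proof of Theorem~\ref{thm:main} is completed in Section~\ref{sec:proof}.

\subsection{Fixed-point analysis}\label{sec:fp}

\begin{proposition}\label{prop:fp}
Each of the two games has exactly one equilibrium.
\end{proposition}

\begin{proof}
\textbf{Step 1. The fixed-point map.} As $\nu$ need not have a second moment, we center the strategies at $u^i:=R(x_i,0)=x_iR(1,0)$. Let $\cS$ be the set of measurable profiles $\xi:I\to H$, up to null sets of players, such that
\[
    \xi^i\in\cA_{x_i}\quad\text{for a.e. }i\qquad\text{and}\qquad \E\|\xi^i-u^i\|^2<\infty .
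\]
The set $\cS-u$ is closed in $L^2(I;H)$ and contains zero. Hence $\cS$ is a non-empty complete metric space for the distance $(\E\|\xi^i-\tilde\xi^i\|^2)^{1/2}$. Since $\E|x_i|<\infty$, every $\xi\in\cS$ has an aggregate rate $\mu=\E[\xi^i]\in H$. For $\varepsilon\in(0,1)$ we define
\[
    \Phi(\xi)^i:=P_{x_i}\big((1-\varepsilon)\xi^i-\varepsilon B(\mu-\delta\xi^i)\big).
\]

The map $\Phi$ takes $\cS$ into itself, and every equilibrium belongs to $\cS$. Both facts are obvious if $I$ is finite. In the MFG, measurability follows from \eqref{eq:scaling}. Furthermore, $u^i=P_{x_i}((1-\varepsilon)u^i)$ by \eqref{eq:damped}, so that
\[
    \|\Phi(\xi)^i-u^i\|\le\|\xi^i-u^i\|+\|B\mu\| ,
\]
and any equilibrium satisfies $\|\xi^i-u^i\|\le K\|\mu\|_1$ by \eqref{eq:lip}.

By \eqref{eq:equilibrium} and \eqref{eq:damped}, the equilibria are therefore exactly the fixed points of $\Phi$. Null sets cause no ambiguity in the MFG, because $\mu$ determines the strategy $R(x,\mu)$ for every $x$.

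\textbf{Step 2. The contraction property.} For $\xi,\tilde\xi\in\cS$ let $\Delta^i:=\xi^i-\tilde\xi^i$ and $\bar\Delta:=\E[\Delta^i]$. These functions integrate to zero over $[0,T]$, so \eqref{eq:key} gives
\[
    \E\big\langle B(\bar\Delta-\delta\Delta^i),\Delta^i\big\rangle
    =\langle B\bar\Delta,\bar\Delta\rangle-\delta\,\E\langle B\Delta^i,\Delta^i\rangle=0 .
\]
The projections are $1$-Lipschitz, $B$ is bounded on $H$, and $\|\bar\Delta\|^2\le\E\|\Delta^i\|^2$. Consequently,
\begin{align*}
    \E\|\Phi(\xi)^i-\Phi(\tilde\xi)^i\|^2
    &\le(1-\varepsilon)^2\,\E\|\Delta^i\|^2+\varepsilon^2\,\E\|B(\bar\Delta-\delta\Delta^i)\|^2\\
    &\le\big((1-\varepsilon)^2+K\varepsilon^2\big)\,\E\|\Delta^i\|^2 .
\end{align*}
For small $\varepsilon$ we have $(1-\varepsilon)^2+K\varepsilon^2<1$, and Banach's fixed-point theorem applies.
\end{proof}

\subsection{The sign of the aggregate rate}\label{sec:sign}

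Let $(\xi^i)$ be the equilibrium of either game, with aggregate rate $\mu$ and portfolios $X^i:=X^{\xi^i}$. By Lemma~\ref{lem:foc} with $m=\mu-\delta\xi^i$, we may take every $\eta\xi^i$ to be absolutely continuous, and
\begin{equation}\label{eq:individual}
    -(\eta\xi^i)'=(\lambda X^i+\kappa\mu)\,\one_{\{\xi^i\ne0\}}-\delta\kappa\xi^i\qquad\text{a.e.}
\end{equation}
The next lemma says that a seller waits only if there is net buying ahead, and a buyer only if there is net selling ahead.

\begin{lemma}\label{lem:idle}
If $\xi^i_t=0$, then
\[
    -K\int_t^T\mu_s^+\,ds\ \le\ X^i_t\ \le\ K\int_t^T\mu^-_s\,ds .
\]
\end{lemma}

\begin{proof}
By symmetry we may assume that $x_i\ge0$. Then $\xi^i\ge0$ and $X^i\ge0$, so the lower bound is clear. Equation \eqref{eq:individual} gives $(\eta\xi^i)'\le\kappa\mu^-+\kappa\xi^i$. As $\xi^i_t=0$, it follows that
\[
    \xi^i_s\le K\int_t^T\mu^-_r\,dr+K\int_t^s\xi^i_r\,dr,\qquad s\in[t,T].
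\]
By Gr\"onwall's inequality, $\xi^i\le K\int_t^T\mu_r^-\,dr$ on $[t,T]$. Integration over $[t,T]$ yields the upper bound.
\end{proof}

\begin{proposition}\label{prop:sign}
The function $\eta\mu$ is absolutely continuous. If $\bar x=0$, then $\mu\equiv0$. If $\bar x>0$, then $\eta\mu$ is positive and non-increasing. If $\bar x<0$, then it is negative and non-decreasing. In all cases,
\begin{equation}\label{eq:apriori}
    \|\eta\mu\|_\infty+\|(\eta\mu)'\|_\infty\le K|\bar x| .
\end{equation}
\end{proposition}

\begin{proof}
\textbf{Step 1. The aggregate equation.} The rate $\xi^i_t$ is continuous in $t$. It is measurable in $i$, being a limit of time averages, and hence it is jointly measurable. By \eqref{eq:mass}, the right-hand side of \eqref{eq:individual} has $L^1$ norm at most $K(|x_i|+\|\mu\|_1)$. Since $\min_t|\xi^i_t|\le|x_i|/T$, a bound of the same form holds for $\|\xi^i\|_\infty$. These bounds are integrable in $i$, so Fubini's theorem allows us to average the integrated form of \eqref{eq:individual} over the players. We find that $\eta_t\mu_t=\E[\eta_t\xi^i_t]$ is absolutely continuous, with
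\begin{equation}\label{eq:aggregate}
    -(\eta\mu)'_t=\kappa(a_t-\delta)\mu_t+\lambda_t\Big(\int_t^T\mu_s\,ds-w_t\Big)\qquad\text{a.e.}
\end{equation}
Here $a_t:=\E[\one_{\{\xi^i_t\ne0\}}]$ is the proportion of players who trade at time $t$, and $w_t:=\E[X^i_t\one_{\{\xi^i_t=0\}}]$ is the net position of the others. Lemma~\ref{lem:idle} gives $|w_t|\le K\int_t^T|\mu_s|\,ds$, so that
\begin{equation}\label{eq:growth}
    |(\eta\mu)'_t|\le K\Big(|\mu_t|+\int_t^T|\mu_s|\,ds\Big).
\end{equation}
Hence $|\mu_t|\le K|\mu_T|+K\int_t^T|\mu_s|\,ds$, and Gr\"onwall's inequality yields
\begin{equation}\label{eq:terminal}
    \|\mu\|_\infty\le K|\mu_T| .
\end{equation}

\textbf{Step 2. The sign.} If $\mu_T=0$, then $\mu\equiv0$ by \eqref{eq:terminal}. Suppose that $\mu_T>0$, and let $t_0\in[0,T)$ be the smallest time such that $\mu>0$ on $(t_0,T]$. On this interval $w\le0$ by Lemma~\ref{lem:idle}. Also $a\ge\delta$ there: this is trivial in the MFG, and in the $N$-player game $\mu_t>0$ implies that at least one player trades. By \eqref{eq:aggregate}, $\eta\mu$ is non-increasing on $[t_0,T]$. In particular $\mu_{t_0}>0$, and by continuity this forces $t_0=0$. Thus $\eta\mu$ is positive and non-increasing on $[0,T]$. The case $\mu_T<0$ is symmetric.

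Since $\int_0^T\mu_t\,dt=\bar x$, these three cases correspond to $\bar x=0$, $\bar x>0$ and $\bar x<0$, respectively. In each of them
\[
    |\bar x|=\int_0^T|\mu_t|\,dt\ \ge\ \eta_T|\mu_T|\int_0^T\frac{dt}{\eta_t},
\]
and so \eqref{eq:apriori} follows from \eqref{eq:terminal} and \eqref{eq:growth}.
\end{proof}

\subsection{Proof of the main result}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:foc} and Propositions~\ref{prop:fp} and~\ref{prop:sign} prove (ii), (iv), and all of (i) except for the statements on entry and exit.

\textbf{Step 1. Entry and exit.} By symmetry we may assume that $\bar x>0$, so that $\mu>0$. For a seller, Lemma~\ref{lem:idle} shows that $\xi^i_t=0$ implies $X^i_t=0$. She therefore trades at a positive rate from time zero until her position is closed.

For a buyer we have $|\xi^i|=-\xi^i$, and \eqref{eq:individual} gives $(\eta|\xi^i|)'\ge-\lambda|X^i|$. Since $|X^i_s|\le\int_t^T|\xi^i_r|\,dr$ for $s\ge t$, we obtain
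\[
    |\xi^i_t|\le K|\xi^i_T|+K\int_t^T|\xi^i_r|\,dr,\qquad t\in[0,T].
\]
By Gr\"onwall's inequality, $0<|x_i|=\|\xi^i\|_1\le K|\xi^i_T|$. Hence $\xi^i_T<0$, and by continuity $X^i_t<0$ for all $t<T$. This proves (i).

\textbf{Step 2. Convergence.} The means of the distributions $\nu^N$ are bounded, and the constant in \eqref{eq:apriori} does not depend on $N$. By the Arzel\`a--Ascoli theorem applied to $(\eta\mu^N)$, every subsequence of $(\mu^N)$ has a further subsequence that converges uniformly to some continuous function $m$. In view of (ii) it suffices to show that $m$ is an equilibrium rate of the MFG, that is,
\begin{equation}\label{eq:limit}
    m=\int R(x,m)\,\nu(dx).
\end{equation}

Fix $f\in C([0,T])$ with $\|f\|_\infty\le1$, and let $\varphi(x):=\int_0^Tf_tR(x,m)_t\,dt$. The equilibrium strategies of the $N$-player game satisfy $\xi^i=R(x_i,\mu^N-\frac1N\xi^i)$. Along the subsequence, \eqref{eq:lip} and \eqref{eq:mass} therefore give
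\[
    \Big|\int_0^Tf_t\mu^N_t\,dt-\int\varphi\,d\nu^N\Big|
    \le K\Big(\|\mu^N-m\|_1+\frac1N\int|x|\,\nu^N(dx)\Big)\longrightarrow0 .
\]
By \eqref{eq:mass} we have $|\varphi(x)|\le|x|$. Together with \eqref{eq:scaling}, this shows that $\varphi$ is continuous on all of $\bR$. Applying the portmanteau theorem to the non-negative continuous functions $|x|\pm\varphi(x)$, and using the convergence of the absolute first moments, we get $\int\varphi\,d\nu^N\to\int\varphi\,d\nu$. Thus $\int_0^Tf_tm_t\,dt=\int\varphi\,d\nu$. Since $f$ was arbitrary, \eqref{eq:limit} holds. This proves (iii).
\end{proof}

\section{Conclusion}\label{sec:concl}

Under Assumption~\ref{ass}, the constrained liquidation games of \cite{FHH} are solved by a contraction, and the qualitative properties of the equilibrium can be read off from the first-order conditions. The argument relies on the permanent impact factor being constant, since otherwise a round-trip may gain or lose from its own impact and the cancellation in Proposition~\ref{prop:fp} fails.

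Beyond their main theorem, and under their conditions on $\lambda$, Fu, Hager and Horst obtain formulas for the entry and exit times and show that players trade without interruption between these times. We have neither used nor reproved these results. By Theorem~\ref{thm:main}(ii), whenever their formulas apply they describe the only equilibrium of the game, however large the non-dominating side of the market is.

\end{document}
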